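# Electronic Commerce and Consumer Search: A Short Proof of the Mazón–Pereira Equilibrium Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mazón & Pereira (2001) characterize prices and the adoption of e-commerce in a duopoly where consumers search in random order and virtual shops have lower costs than a physical shop. This paper gives a short, self-contained proof of that characterization, their Propositions 1–6, under their assumptions on profits and reservation prices and subject to tie-breaking. There are three steps. First, the monopoly price is dominant for a virtual shop. Second, one weighted average determines the physical shop's price in every subgame with a virtual shop. Third, the profits of two equal-cost virtual shops cancel when the firms' incentives are compared. One auxiliary inequality, printed as strict in the original, can hold with equality. This does not affect the six propositions.

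**Key Words:** *Electronic Commerce, Search, Dominance, Retailing*

**JEL Classification:** *D43, D83, L13, L81*

# 1 Introduction

A physical shop that faces on-line rivals can cut its price to keep the consumers who have Internet access, or it can let them go. Which will it do? And who gains more from opening a virtual shop, its owner or an entrant?

Mazón & Pereira (2001), henceforth MP, answer both questions for a duopoly with random search, single-peaked profits, and lower costs on-line. Their main result is the equilibrium characterization in their Propositions 1–6. They treat three price subgames separately, define two price thresholds by two indifference equations, and compare the incentives to open a virtual shop by weighing one effect against three others.

The proof given here follows individual consumers. When a consumer reaches a virtual shop, the monopoly price closes the sale and earns the most that any consumer can yield. That price is therefore dominant, even for a firm with two shops, and the price game becomes a decision problem for the physical shop.

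That problem has the same form in all three subgames. The shop compares the profit from keeping all its visitors with a weighted average of two numbers: its monopoly profit per consumer, and what its owner recovers from a visitor who leaves. Both thresholds, their order, and their comparative statics can be read from this average.

Finally, two virtual shops with equal costs earn equal profits. When both open, the entrant's gain from opening exceeds the incumbent's by exactly what the incumbent's physical shop loses. This solves the opening game in pure strategies, with no decomposition into effects and no fixed point theorem.

Section 2 sets out the model, and sections 3 and 4 state the characterization. Sections 5 and 6, which the main proof does not use, apply the same argument to MP's extensions. Section 7 reviews earlier work. The Appendix contains the proofs, none of which relies on a result of MP.

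# 2 The Basic Model

This section restates MP's model and fixes notation.

### (a) The Setting

An ***old*** firm, $o$, owns a physical shop, $p$. A ***new*** firm, $n$, owns no shop. In stage 1 they simultaneously decide whether to open virtual shops, $vo$ and $vn$, at a cost $K>0$ each. The outcome $a=(a_n,a_o)\in\{0,1\}^2$ is observed, and $k=a_n+a_o$ is the number of virtual shops. In stage 2 the firms simultaneously set a price $p_t\ge 0$ at each open shop $t$.

### (b) Consumers

Consumers have total mass 1. A buyer facing price $p$ demands $D(p)$, where $D$ is differentiable and strictly decreasing on $[0,r]$, and zero from $r$ on. A fraction $1-\lambda$ are ***old*** and use only the physical shop. The remaining $\lambda\in(0,1]$ are ***new***. If $k=0$ they behave like old consumers. Otherwise:

**(H.1)** A new consumer visits the Web sites of the $k+1$ shops in uniformly random order.

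She buys from the first shop $t$ whose price is at most her reservation price $\rho_t\ge0$. If there is no such shop, she buys nothing.

### (c) Firms

Marginal cost is $c_p\in(0,r)$ at the physical shop and $c_v=c_p-\Delta_c$ at a virtual shop, where $\Delta_c\in(0,c_p]$. Profit per consumer, $\pi(p;c)=(p-c)D(p)$, is strictly quasi-concave in $p$ on $[0,r]$. It therefore increases strictly up to the monopoly price, written $\hat p_t$ for shop $t$ and $\hat p_v$ for either virtual shop. As in MP, $\rho_p<\hat p_p$. Put

$$v=\pi(\hat p_v;c_v),\qquad m=\pi(\hat p_p;c_p),\qquad x=\pi(\rho_p;c_p).$$

Lowering the cost raises profit at any fixed price below $r$. Hence

$$x<m,\qquad 0<m<v,$$

and $v$ increases strictly with $\Delta_c$. Also $\hat p_v<\hat p_p$, because the first-order condition gives $D'(\hat p_v)<0$, so that $\pi(\cdot\,;c_p)$ has slope $-\Delta_cD'(\hat p_v)>0$ at $\hat p_v$.

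Since $D$ is bounded, $v$ is continuous in $\Delta_c$ and tends to $m$ as $\Delta_c\to0$. MP assume that $v>2m$ at $\Delta_c=c_p$. There are then unique levels $\hat\Delta_c(3/2)<\Delta_c^c$ at which $v/m$ equals $3/2$ and $2$. I write their conditions on $\Delta_c$ as the equivalent conditions on $v/m$.

### (d) Equilibrium

Firms maximize expected profit net of opening costs, and equilibrium means subgame perfect equilibrium. Ties are broken as follows. An indifferent firm opens its virtual shop, and the physical shop charges $\hat p_p$ whenever that price is among its optimal ones. These are MP's rules, except that the second also fixes the otherwise arbitrary price of a physical shop with no customers, which can occur when $\lambda=1$.

When $k\ge1$, MP require equilibrium prices to satisfy:

**(H.2)** $\min_{t'\ne t}p_{t'}<\rho_t$ for every open shop $t$.

# 3 Equilibrium of the Basic Model

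This section solves the price game and then the opening game.

## 3.1 Stage 2: The Price Game

Only one consequence of (H.2) is needed:

**(R)** $\rho_t\ge\hat p_v$ for every open virtual shop $t$.

**Lemma 1:** If a pure price equilibrium of a subgame with $k\geq1$ satisfies (H.2), then $\rho_t>\hat p_v$ for every open shop. In particular, (R) holds. §

The rest of sections 3 and 4 assumes only (R), in every subgame.

Call the physical shop's ***visitors*** the $1-\lambda$ old consumers and the $\lambda/(k+1)$ new consumers who start their search there. The fraction of visitors who are new is

$$\mu=\frac{\lambda}{1+k(1-\lambda)}.$$

Suppose virtual shops charge $\hat p_v$. A new visitor who leaves then buys at a random virtual shop, so on average the old firm recovers $y=a_ov/k$ from her. Define

$$\theta_a=(1-\mu)\,m+\mu\,y. \tag{1}$$

**Proposition 1:** Under (R), each subgame with $k\ge1$ has a unique price equilibrium. **(i)** Every virtual shop charges $\hat p_v$. **(ii)** The physical shop charges $\rho_p$ if $x>\theta_a$, and $\hat p_p$ otherwise. §

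In MP's terms, the equilibrium is ***Competing*** if $x>\theta_a$, and ***Segmentation*** otherwise. New consumers divide equally among all the shops in the first case, and among the virtual shops in the second.

**Table 1: The Three Subgames**

| $a$ | $\mu$ | $y$ | Share of each virtual shop, Competing | Share of each virtual shop, Segmentation |
|---|---|---|---|---|
| $(1,0)$ | $\lambda/(2-\lambda)$ | $0$ | $\lambda/2$ | $\lambda$ |
| $(1,1)$ | $\lambda/(3-2\lambda)$ | $v/2$ | $\lambda/3$ | $\lambda/2$ |
| $(0,1)$ | $\lambda/(2-\lambda)$ | $v$ | does not occur | $\lambda$ |

If $y<m$, then $0\le\theta_a<m$, so exactly one price in $[c_p,\hat p_p)$ solves $\pi(p;c_p)=\theta_a$. Call it $p_o^s$ when $a=(1,0)$, and $p_m^s$ when $a=(1,1)$. These are MP's thresholds: multiplying the equation by the mass of visitors gives their indifference conditions. Proposition 1(i) and the next corollary are thus their Propositions 1–3.

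**Corollary 1:** Assume (R).

**(i)** At $a=(1,0)$ the physical shop competes if and only if $\rho_p>p_o^s$. The threshold is strictly decreasing in $\lambda$, and equals $c_p$ at $\lambda=1$.

**(ii)** At $a=(1,1)$ it never competes if $v\ge2m$. If $v<2m$, it competes if and only if $\rho_p>p_m^s$. This threshold is strictly decreasing in $\lambda$, strictly increasing in $\Delta_c$, and satisfies $c_p\le p_o^s<p_m^s<\hat p_p$.

**(iii)** At $a=(0,1)$ it never competes. §

At $a=(0,0)$ the old firm is a monopolist, charges $\hat p_p$, and earns $m$. Let $F^a$ be the distribution function of equilibrium prices across the open shops, equally weighted. MP's Proposition 4 is the following stochastic ordering.

**Corollary 2:** Under (R), $F^{10}\ge F^{01}\ge F^{00}$ and $F^{11}\ge F^{01}$, pointwise. §

## 3.2 Stage 1: The Opening Game

Let $V_a^j$ be firm $j$'s equilibrium net profit after $a$. The new firm's gain from opening is $V_{11}^n$ if its rival opens, and $V_{10}^n$ if not. The old firm's corresponding gains are

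$$\Delta^o_{1|1}=V^o_{11}-V^o_{10},\qquad \Delta^o_{1|0}=V^o_{01}-V^o_{00}.$$

**Lemma 2:** Under (R), $\Delta^o_{1|1}\le V^n_{11}\le V^n_{10}$. The first inequality is strict if and only if $\rho_p>p_o^s$. §

**Proposition 2:** Under (R), an equilibrium in pure strategies exists. The equilibrium opening profiles are exactly those whose condition holds in the following list:

$$\begin{array}{ll}
(1,1): & 0\le\Delta^o_{1|1};\\[2pt]
(1,0): & \Delta^o_{1|1}<0\le V^n_{10};\\[2pt]
(0,1): & V^n_{11}<0\le\Delta^o_{1|0};\\[2pt]
(0,0): & \max\{\Delta^o_{1|0},V^n_{10}\}<0.\qquad §
\end{array}$$

This contains MP's Proposition 5.

# 4 Incentives to Open Virtual Shops

This section specializes the list to small and large cost reductions, which gives MP's Proposition 6.

**Proposition 3:** Assume (R).

**(i)** If $v<3m/2$, then $\Delta^o_{1|0}<V^n_{11}$.

**(ii)** If $v>2m$ and $\rho_p>p_o^s$, then $\Delta^o_{1|1}<V^n_{11}=V^n_{10}<\Delta^o_{1|0}$.

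**(iii)** Suppose also that $\max\{\Delta^o_{1|0},V^n_{10}\}\ge0$. In either case the equilibrium is unique, and it is $(1,1)$ if $\Delta^o_{1|1}\ge0$. If $\Delta^o_{1|1}<0$, it is $(1,0)$ in case (i), while in case (ii) it is $(1,0)$ when $V^n_{10}\ge0$ and $(0,1)$ when $V^n_{10}<0$. §

With a small cost reduction the old firm never opens alone. With a large one it can. For example, take $D(p)=1-p$, $c_p=\Delta_c=0.4$, $\lambda=0.5$, $\rho_p=0.6$, $\rho_{vn}=\rho_{vo}=0.8$ and $K=0.07$. Then $v=0.25$, $m=0.09$ and $x=0.08>\theta_{10}=0.06$, so $V^n_{10}=-0.0075$ and $\Delta^o_{1|0}=0.01$.

The inequalities above also give MP's Lemma 1, with one correction. Its part (i) includes the strict inequality $\Delta^o_{1|1}<V^n_{11}$. By Lemma 2 the two sides are equal whenever $\rho_p\le p_o^s$, which happens for all sufficiently small $\lambda$. The weak inequality, which MP use in their own discussion, is all that is required.

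# 5 Firm Asymmetry

This section gives the old firm's virtual shop a higher cost, $c_{vo}\in(c_v,c_p]$. The calculation in section 2(c) shows that its monopoly price satisfies $\hat p_{vo}>\hat p_v$.

**Proposition 4:** In any pure equilibrium that satisfies (H.2) and in which both firms open, $p_{vn}=\hat p_v<p_{vo}=\min\{\rho_{vo},\hat p_{vo}\}$. §

This is MP's on-line price dispersion. The statement concerns the equilibrium path only.

# 6 Endogenous Reservation Prices and Information Goods

This section returns to equal costs and lets new consumers search optimally.

A trip to the physical shop costs $\sigma$, waiting for delivery costs $\delta\ge0$, and each Web visit costs $s=\sigma-\Delta_\sigma$, where $0<\Delta_\sigma<\sigma$. Let $S(p)=\int_p^\infty D$. A shop's ***offer*** is $S(p_t)-\sigma$ if it is physical, and $S(p_t)-\delta$ if it is virtual.

A new consumer makes a first visit. After each visit she can take any offer seen so far, leave with $0$, or search again. She takes an offer when indifferent. Whatever she has seen, she expects unvisited shops to charge their equilibrium prices. Old consumers, and all consumers when $k=0$, behave as before.

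Put $w^*=S(\hat p_v)-\delta$, and assume

$$w^*-s>\max\{0,\;S(\hat p_p)-\sigma\}. \tag{2}$$

This follows from MP's restrictions $\delta<S(\hat p_v)-S(\hat p_p)+\Delta_\sigma$ and $2\sigma<S(\hat p_p)+\Delta_\sigma$. Assume also that the equation

$$S(\rho_p)-\sigma=w^*-s \tag{3}$$

has a solution $\rho_p\ge0$, as it does whenever $\delta\ge\Delta_\sigma$. By (2), $\rho_p<\hat p_p$.

**Proposition 5:** Under these assumptions, each subgame with $k\ge1$ has exactly one vector of pure equilibrium prices. It is that of Proposition 1, with $\rho_p$ given by (3). §

Since $\rho_p$ does not depend on $a$, the corollaries and Propositions 2 and 3 carry over to equilibria with pure prices.

For information goods $\delta=0$, and (3) reads $S(\rho_p)=S(\hat p_v)+\Delta_\sigma$. Then $\rho_p<\hat p_v$, so in a Competing equilibrium prices are higher on-line.

# 7 Related Literature

This section records where the results and ideas come from.

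The model and its economic conclusions are MP's. They point out that, when both firms open, half of the new consumers served by the physical shop come at the expense of its owner's virtual shop. They also state the weak inequalities of Lemma 2, and their footnote 22 announces existence in pure strategies, citing a companion paper that I have not seen. What this paper adds is the dominance argument, the reduction of all three subgames to (1), and the cancellation that proves Lemma 2 and identifies its equality case.

The arXiv version of MP refers to an appendix of proofs but includes only a graphical appendix. My comparison is therefore with the derivation in its text. I know of no later proof of these propositions. Dinlersoz & Pereira (2007) study the adoption question in a different model, a dynamic race.

Lemma 1, and the first step in the proof of Proposition 5, use Diamond's (1971) argument that the best shop can raise its price slightly without losing customers. The pattern in which low cost shops charge their monopoly price and high cost shops charge the reservation price goes back to Reinganum (1979). Treating the recovered profit $y$ as an opportunity cost is the diversion idea of merger analysis, as in Farrell & Shapiro (2010).

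# Appendix

## A.1 The Main Characterization

**Proof of Lemma 1:** Let $t$ be an open shop with the lowest reservation price. By (H.2), some shop $u$ has $p_u<\rho_t\le\rho_u$. Shop $u$ has customers, and a small rise in its price changes nobody's choice of shop. In equilibrium, therefore, $p_u\ge\hat p_u$. Thus $\hat p_u<\rho_u$, so $u$ is not the physical shop, and $\hat p_v\le p_u<\rho_t$. ∎

**Proof of Proposition 1:** **(i)** Fix a virtual shop, all the other prices, and a new consumer's order of visits. Whether she reaches the shop does not depend on its price. If she does reach it, then by (R) the price $\hat p_v$ earns the owner $v$. Any other price earns less: a sale at that shop yields less than $v$, and any other outcome yields at most $m$, because the owner has no second virtual shop. She reaches the shop with positive probability. Hence $\hat p_v$ is strictly best, whatever the other prices, including the owner's physical price.

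**(ii)** Given (i), the physical shop's price $p$ affects only its visitors. The old firm's profit per visitor is

$$\begin{cases}\pi(p;c_p) & \text{if } p\le\rho_p,\\ (1-\mu)\,\pi(p;c_p)+\mu y & \text{if } p>\rho_p.\end{cases}$$

Since $\rho_p<\hat p_p$, the first line is maximized only at $\rho_p$, with value $x$. The second is maximized at $\hat p_p$, with value $\theta_a$. The firm takes the larger, and ties go to $\hat p_p$. ∎

**Proof of Corollary 1:** Write (1) as

$$\theta_a=m-\mu\,(m-y).$$

If $y\ge m$, then $\theta_a\ge m>x$, and the shop does not compete. This covers $(0,1)$, and $(1,1)$ with $v\ge2m$.

If $y<m$, use the fact that $\pi(\cdot\,;c_p)$ is strictly increasing on $[0,\hat p_p]$. The inequality $x>\theta_a$ then says that $\rho_p$ exceeds the threshold, and the threshold moves in the same direction as $\theta_a$. Now $\mu$ is positive, strictly increasing in $\lambda$, and nonincreasing in $k$. So $\theta_a$ falls strictly with $\lambda$ and rises strictly with $y$. In particular $\theta_{11}$ rises with $\Delta_c$. Passing from $(1,0)$ to $(1,1)$ raises $y$ and does not raise $\mu$, so $\theta_{10}<\theta_{11}$. Finally, $\theta_{10}=0$ at $\lambda=1$. ∎

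**Proof of Corollary 2:** $F^{00}$ puts all its mass on $\hat p_p$. $F^{01}$ puts half on $\hat p_v<\hat p_p$ and half on $\hat p_p$. Both $F^{10}$ and $F^{11}$ put at least half on $\hat p_v$ and none above $\hat p_p$. ∎

**Proof of Lemma 2:** The shares in Table 1 give

$$\frac{\lambda v}{3}\le V^n_{11}+K\le\frac{\lambda v}{2}\le V^n_{10}+K. \tag{4}$$

At $(1,1)$ the two virtual shops earn the same. So $V^o_{11}=V^n_{11}+P$, where $P$ is the physical shop's profit at $(1,1)$, and

$$V^n_{11}-\Delta^o_{1|1}=V^o_{10}-P.$$

If $\rho_p\le p_o^s$, the shop competes in neither subgame, and $V^o_{10}=P=(1-\lambda)m$. Otherwise $x>\theta_{10}\ge0$. Then $V^o_{10}=(1-\lambda+\lambda/2)x$ strictly exceeds both possible values of $P$, namely $(1-\lambda)m$ and $(1-\lambda+\lambda/3)x$. ∎

**Proof of Proposition 2:** A firm opens exactly when its expected gain is nonnegative, so neither firm mixes. Each line of the list states the two best response conditions. The first line omits $V^n_{11}\ge0$, which Lemma 2 makes redundant. If the first two lines fail, then $V^n_{10}<0$, so also $V^n_{11}<0$, and one of the last two lines holds. ∎

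**Proof of Proposition 3:** Since $V^o_{01}=\lambda v+(1-\lambda)m-K$ and $V^o_{00}=m$,

$$\Delta^o_{1|0}+K=\lambda(v-m).$$

**(i)** Here $v-m<v/3$. Apply (4).

**(ii)** The physical shop competes at $(1,0)$ but not at $(1,1)$. So $V^n_{11}+K=V^n_{10}+K=\lambda v/2<\lambda(v-m)$. Lemma 2 gives the remaining inequality.

**(iii)** The added hypothesis removes $(0,0)$ from the list in Proposition 2. In case (i) the condition for $(0,1)$ cannot hold, and in case (ii) it reduces to $V^n_{10}<0$. In both cases the remaining conditions are mutually exclusive, and by Proposition 2 one of them holds. ∎

## A.2 The Extensions

**Proof of Proposition 4:** Since $\hat p_{vo}>\hat p_v$, the proof of Lemma 1 still shows that all reservation prices exceed $\hat p_v$. By the proof of Proposition 1(i), the new firm charges $\hat p_v$ whether or not its rival opens. If $p_{vo}>\rho_{vo}$, the old firm could stay off-line, keep its physical price and all its sales, and save $K$. Hence $p_{vo}\le\rho_{vo}$. Within this range $p_{vo}$ affects nobody's choice of shop, so it maximizes $\pi(\cdot\,;c_{vo})$ there. Thus $p_{vo}=\min\{\rho_{vo},\hat p_{vo}\}>\hat p_v$. ∎

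**Proof of Proposition 5:** *Step 1.* No equilibrium offer exceeds $w^*$. Suppose the best offer is $w>w^*$, and take a shop that makes it. By (2), its price is below its monopoly price. Anyone who finds an offer of $w$ takes it, so those who reach this shop hold only strictly worse offers. After a small price rise, its offer still exceeds those offers, $w-s$, and $0$. Nobody changes shop and profit rises, a contradiction.

*Step 2.* If consumers expect no offer above $w^*$, they take the first offer of at least $w^*$ that they find. A virtual shop charging $\hat p_v$ then sells to everyone who reaches it, whatever the actual prices elsewhere. The proof of Proposition 1(i) applies, since a recalled sale at another price also yields less than $v$. So $\hat p_v$ is strictly best.

*Step 3.* Suppose virtual shops charge $\hat p_v$ and are expected to. A consumer who starts at the physical shop and is offered $w$ gets $\max\{w,w^*\}-s>0$ by searching on. She therefore buys at once if and only if $w\ge w^*-s$, which by (3) means $p_p\le\rho_p$. Otherwise she buys at the next shop. The proof of Proposition 1(ii) applies.

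The three steps show that pure equilibrium prices must be those of Proposition 1. Conversely, those prices make no offer above $w^*$, so when consumers expect them, Steps 2 and 3 show that they are best responses. ∎

# References

**Diamond**, P., 1971, "A Model of Price Adjustment", *Journal of Economic Theory*, **3**, 156-168

**Dinlersoz**, E. & **Pereira**, P., 2007, "On the Diffusion of Electronic Commerce", *International Journal of Industrial Organization*, **25**, 541-574

**Farrell**, J. & **Shapiro**, C., 2010, "Antitrust Evaluation of Horizontal Mergers: An Economic Alternative to Market Definition", *The B.E. Journal of Theoretical Economics*, **10**(1)

**Mazón**, C. & **Pereira**, P., 2001, "Electronic Commerce, Consumer Search and Retailing Cost Reduction", arXiv:cs/0110006

**Reinganum**, J., 1979, "A Simple Model of Equilibrium Price Dispersion", *Journal of Political Economy*, **87**, 851-858
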